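\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\T}{{\sf T}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dr}{dr}

\title{Order and Universality of Gradient Descent Dynamics\\ in Linear Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how complicated gradient flow can be in a linear neural network with square loss and whitened data, when the initialization is unrestricted. The answer changes abruptly between one and two hidden layers. With two hidden layers or more, linear networks are \emph{universal}. The training of any least-squares model computed by an algebraic circuit, including nonlinear neural networks, is reproduced to arbitrary accuracy by a fully connected linear network, up to a change of the unit of time. The width is polynomial in the size of the circuit and independent of the accuracy. As consequences, such networks can follow every learning curve along which the loss decreases, they can count in binary through $2^n$ plateaus in dimension $O(n^2)$, and predicting their trajectory is PSPACE-hard. With one hidden layer, whatever its width, the sets of learned modes must increase in the Bruhat order. We show that this is the only constraint, so that $n$ modes give at most $n(n+1)/2+1$ such plateaus.
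\end{abstract}

\section{Introduction}

Linear neural networks are the usual testing ground for the theory of non-convex training, because their loss appears to be as simple as a non-convex loss can be. Every local minimum is global, and at a critical point the network has learned a subset of the singular modes of the target \cite{BH,Kaw}. Chitour, Liao and Couillet \cite{CLC} began the global study of the associated gradient flow. They showed that every trajectory converges. They also proved, for one hidden layer, that almost every trajectory reaches a global minimum, by descending through the $2^d$ critical levels of a target with $d$ modes. Their argument orders these levels by the value of the loss. It does not tell which of them a single trajectory can visit, or what else it can do on its way down.

For aligned, balanced or small initializations, the known behavior is orderly: modes are acquired one after another \cite{Fuk,Saxe,Gidel,Jacot}. For imbalanced initializations, the literature provides convergence rates \cite{MVM,ZP}, conservation laws and reduced equations \cite{MPG}, and exact solutions in special cases \cite{Kunin}; see the survey \cite{WA}. One is led to expect that linear networks have much simpler dynamics than nonlinear ones.

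\medskip

This paper addresses the following question: which learning curves can a linear network produce? For a single hidden layer, we find a rigid order. For two hidden layers, the above expectation fails completely. Given any model $F(x)$ computed by a circuit, we construct initial weights for which the residual of the linear network follows the residual of $F$ under its own gradient flow, while some entries of the last layer follow the parameters $x$. All weights are trained with the same learning rate, and there is no mask, weight sharing or activation function. The simulated model is stored in the initial weights, and its labels are read from the target.

The proof uses the imbalance between layers as a means of programming. Rescaling the units assigns to each weight an effective learning rate, and to each entry of the residual a stiffness. We arrange for the stiff entries to impose the equations of the circuit, for the fast weights to solve these equations, and for the slow weights to hold their coefficients. The difficulty is that the rates cannot be chosen freely: each is a ratio of two scales attached to the ends of an edge, and every edge is present.

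The closest results known to us are the following. Abbe and Sandon \cite{AS} emulate learning algorithms by stochastic gradient descent on nonlinear networks whose architecture is built for the purpose. Hardness of gradient descent is studied in \cite{FGHS} for general objectives given by circuits. Exponential slowdown is known for a specially built landscape \cite{Du}, and for linear networks as the depth grows \cite{Shamir}. With correlated data, coordinates can be lost along the trajectories of diagonal networks \cite{PF}, and the Lasso path can have exponentially many pieces \cite{MY}. In our results the depth is fixed, the data are white, and the objective is the standard one. Only the initial point is designed.

Several ideas are borrowed. The link between rescaling and learning rates is well known \cite{Kunin}. Enforcing equations by a stiff potential is classical \cite{RU} and underlies Tao's universality theorem for potential wells \cite{Tao}. Encoding algebraic relations by elementary constraints is the method of the universality theorems for linkages \cite{KM}.

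\medskip

\emph{Structure of the paper.} Section~\ref{sec:main} contains the setting and the statements. Universality is proved in Section~\ref{sec:univ}, and its consequences in Section~\ref{sec:cons}. Section~\ref{sec:one} treats a single hidden layer.

\medskip

\emph{Notations.} The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $e_1,e_2,\dots$ are the standard basis vectors. We write $R\oplus0$ for a matrix $R$ completed by zero rows and columns.

\section{System Model and Main Results}\label{sec:main}

\subsection{Problem Setup}

A linear network with $H$ hidden layers has weights $W=(W_1,\dots,W_{H+1})$, where $W_j\in\R^{d_j\times d_{j-1}}$, $d_0=d_x$ and $d_{H+1}=d_y$. Given a target $Y\in\R^{d_y\times d_x}$, set
\[
\Pi(W)=W_{H+1}\cdots W_1,\qquad M=Y-\Pi(W),\qquad L(W)=\tfrac12\|M\|^2 .
\]
Up to a constant, $L$ is the square loss for whitened inputs. As in \cite{CLC}, we study the gradient descent dynamics
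\begin{equation}\label{GDD}
\frac{dW}{dt}=-\nabla L(W). \tag{GDD}
\end{equation}
Trajectories exist for all $t\ge0$, since $\|W(t)-W(0)\|^2\le tL(W(0))$.

When $Y=\diag(\sigma_1,\dots,\sigma_d)$ with $\sigma_1>\dots>\sigma_d>0$, and $S\subset\{1,\dots,d\}$, let $Y_S$ be the matrix obtained by keeping the entries $\sigma_j$ with $j\in S$. If all widths are at least $d$, the $Y_S$ are the values of $\Pi$ at the critical points \cite{BH,CLC}.

\begin{definition}[Itinerary]
A sequence of sets $S_0,S_1,\dots,S_K$ is an \emph{itinerary} of a given architecture and target if, for every $\varepsilon>0$, there are a trajectory of \eqref{GDD} and a unit of time $u>0$ such that
\[
\|\Pi(W(u\tau))-Y_{S_k}\|<\varepsilon\qquad\text{for }\tau\in[k+\varepsilon,k+1-\varepsilon],\quad 0\le k\le K .
\]
\end{definition}

We next describe the models to be simulated.

\begin{definition}[Model of size $N$]\label{def:model}
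Let $\Omega\subset\R^n$ be open. A map $F:\Omega\to\R^{p\times m}$ is a \emph{model of size $N$} if $F(x)$ is an affine function of a vector $v(x)=(x,w(x))\in\R^N$, where $w$ is smooth and satisfies the following. There are affine functions $a_k,b_k,c_k:\R^N\to\R$ such that
\begin{equation}\label{eq:circuit}
a_k(v)\,b_k(v)-c_k(v)=0,\qquad 1\le k\le N-n,
\end{equation}
at $v=v(x)$, and the Jacobian $\mathcal J(x)$ of \eqref{eq:circuit} with respect to $w$ is invertible there.
\end{definition}

Consider a straight-line program that uses affine operations and $N-n$ multiplications, divisions by nonzero numbers and square roots of positive numbers. It defines a model of size $N$, with $\mathcal J$ triangular. For example, take a feedforward network of any depth with $n$ weights and activation $\frac12(z+\sqrt{z^2+\delta^2})$, a smoothed ReLU. Its predictions on $2m$ samples form a model with $p=2$ and $N=O(nm)$.

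\subsection{Universality for $H\ge2$}

\begin{theorem}[Universality]\label{thm:univ}
Let $F:\Omega\to\R^{p\times m}$ be a model of size $N$, with $p\ge2$. Assume that
\begin{equation}\label{eq:dims}
H\ge2,\qquad d_x\ge m+2pN,\qquad d_y\ge p+2pN,\qquad d_1,\dots,d_H\ge d_x+d_y .
\end{equation}
Let $Y$ be any target, $Y^0$ its upper left $p\times m$ block, and $x:[0,T]\to\Omega$ a solution of
\[
\frac{dx}{d\tau}=-\nabla\ell(x),\qquad \ell(x)=\tfrac12\|Y^0-F(x)\|^2 .
\]
There are an integer $\Theta$ and trajectories $W^\Lambda$ of \eqref{GDD}, indexed by $\Lambda\ge1$, with the following properties. Their initial points are built from $F$, $x(0)$ and the entries of $Y$ outside $Y^0$.
\begin{enumerate}
\item[i)] As $\Lambda\to\infty$, uniformly for $\tau\in[0,T]$,
\[
M^\Lambda(\Lambda^{-2\Theta}\tau)=\big(Y^0-F(x(\tau))\big)\oplus0+O(\Lambda^{-1/2}),
\]
and $n$ fixed entries of $\Lambda^\Theta W^\Lambda_{H+1}(\Lambda^{-2\Theta}\tau)$ form the vector $x(\tau)+O(\Lambda^{-1})$.
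\item[ii)] Suppose that $x(\tau)$ exists for all $\tau\ge0$ and tends to $x_*\in\Omega$, where $F(x_*)=Y^0$ and $DF(x_*)$ is onto. Then both errors in i) tend to zero uniformly on $[0,\infty)$, and $W^\Lambda$ converges to a global minimum for large $\Lambda$.
\end{enumerate}
\end{theorem}

In the example above, all the dimensions can be taken to be $O(nm)$, the cost of one evaluation of the nonlinear network on its training set. The first consequence is that the decrease of the loss is the only restriction on a learning curve.

\begin{corollary}[All learning curves]\label{cor:curves}
Let $p\ge2$, let $R:[0,1]\to\R^{p\times m}$ be continuous with $\|R(\tau)\|$ non-increasing, and let $\varepsilon>0$. There is $N$ such that, under \eqref{eq:dims} and for every target, some trajectory and some $u>0$ satisfy $\|M(u\tau)-R(\tau)\oplus0\|<\varepsilon$ on $[0,1]$.
\end{corollary}

In the next two consequences the dimensions are polynomial.

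\begin{corollary}[Binary counter]\label{cor:count}
Let $H\ge2$, $n\ge2$, $d_x=d_y=d\ge10n^2+9n$, and let the hidden widths be at least $2d$. Let $Y$ be diagonal with $\sigma_j=2^{(n-j)/2}$. Write each integer $0\le k<2^n$ in binary as $k=\sum_{j=1}^nk_j2^{n-j}$, and put
\[
S_k=\{j\le n:k_j=1\}\cup\{n+1,\dots,d\}.
\]
Then $S_0,S_1,\dots,S_{2^n-1}$ is an itinerary.
\end{corollary}

\begin{corollary}[Hardness of prediction]\label{cor:hard}
The following promise problem is PSPACE-hard. One is given, in binary, rational initial weights $(W_1,W_2,W_3)$ and a rational time $t$. For the target $Y=0$, the entry $\Pi(W(t))_{11}$ is promised to be within $1/3$ of $0$ or of $1$. Decide which.
\end{corollary}

\begin{remark}[Scope]
Closeness on a bounded time interval is an open condition. Each of these behaviors therefore occurs on an open set of initializations, and also for gradient descent with a small enough step. In particular, it is not confined to the null set excluded in the overfitting conjecture of \cite{CLC}. However, the initializations are strongly imbalanced, and we claim nothing about typical random ones. Also, the plateaus of an itinerary are plateaus of $\Pi(W)$ and of the loss, long in comparison with the transitions. In Corollary~\ref{cor:count} the weights need not be close to critical points.
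\end{remark}

\subsection{Order for $H=1$}

Write $S\preceq S'$ if $|S\cap\{1,\dots,j\}|\le|S'\cap\{1,\dots,j\}|$ for all $j$. This is the Bruhat (or Gale) order on subsets. One moves up in it by adding a mode, or by exchanging a mode for a larger one.

\begin{theorem}[Bruhat order]\label{thm:one}
Let $H=1$.
\begin{enumerate}
\item[i)] For all dimensions and targets, each singular value of $M$ is non-increasing along every trajectory.
\item[ii)] Let $Y=\diag(\sigma_1,\dots,\sigma_d)$ with $\sigma_1>\dots>\sigma_d>0$, and let $d_1\ge d$. Then $S_0,\dots,S_K$ is an itinerary if and only if $S_0\preceq\dots\preceq S_K$. An itinerary of distinct sets that agree outside $\{1,\dots,n\}$ has at most $n(n+1)/2+1$ terms, and this bound is attained.
\end{enumerate}
\end{theorem}

The condition $H\ge2$ in Theorem~\ref{thm:univ} is therefore sharp. For $H=1$, no choice of dimensions allows the residual to follow $\diag(\cos\tau,\sin\tau)\oplus0$ on $[0,1]$ with arbitrary accuracy.

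\section{Study of Imbalanced Initializations}\label{sec:univ}

From here to the end of Section~\ref{sec:cons}, a dot denotes $d/d\tau$.

\subsection{Levels and Learning Rates}

Assign an integer \emph{level} $h$ to every unit of the network, including the inputs and outputs. The \emph{drop} of an edge $e$ from $\alpha$ to $\beta$ is $\dr(e)=h(\alpha)-h(\beta)$. Write the weight of $e$ as $\Lambda^{-\dr(e)}\theta_e$, and let $g(\theta)$ be the product of the matrices of normalized weights $\theta_e$. The drops telescope along each path, so
\begin{equation}\label{eq:kappa}
\Pi(W)_{ij}=\kappa_{ij}\,g_{ij}(\theta),\qquad \kappa_{ij}=\Lambda^{h(\text{output }i)-h(\text{input }j)} .
\end{equation}
In the time $\tau=\Lambda^{2\Theta}t$, the chain rule turns \eqref{GDD} into
\begin{equation}\label{eq:rates}
\dot\theta_e=-\Lambda^{2(\dr(e)-\Theta)}\,\frac{\partial L}{\partial\theta_e}.
\end{equation}
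Accordingly, we split $\theta=(\xi,q,z)$ into the \emph{free} weights $\xi$, whose drop is $\Theta$, the \emph{fast} weights $q$, whose drop is larger, and the \emph{slow} weights $z$, whose drop is smaller.

\subsection{Reduction to a Constrained Flow}

Suppose that $g=(g^0,g^1)$, where $\kappa_{ij}=1$ on the upper left block $g^0$ and $\kappa_{ij}\ge\Lambda$ on the remaining entries $g^1$. Then
\begin{equation}\label{eq:split}
L=\Phi(\theta)+\frac12\sum_{(i,j)\text{ in }g^1}\big(Y_{ij}-\kappa_{ij}g_{ij}(\theta)\big)^2,\qquad \Phi=\tfrac12\|Y^0-g^0\|^2 .
\end{equation}
Suppose also that there is a smooth map $\Gamma(\xi)=(\xi,q_*(\xi),z_0)$, defined on an open set and with $z_0$ constant, such that
\begin{equation}\label{eq:graph}
g^1(\Gamma(\xi))=0\qquad\text{and}\qquad\partial_qg^1(\Gamma(\xi))\text{ is square and invertible}.
\end{equation}
Put $\ell=\Phi\circ\Gamma$.

\begin{lemma}[Reduction]\label{lem:red}
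Let $\mathcal K$ be a compact subset of the domain of $\Gamma$, and let $\theta$ solve \eqref{eq:rates} with $\xi(0)\in\mathcal K$. Let $B\ge2$ be an upper bound for
\begin{itemize}
\item the numbers $T$, $\|Y\|$, $L(\theta(0))$ and $\Lambda\|\theta(0)-\Gamma(\xi(0))\|$;
\item the norms of $g$, $Dg$ and $D^2g$ within distance one of $\Gamma(\mathcal K)$;
\item the norm of $(\partial_qg^1)^{-1}$ on $\Gamma(\mathcal K)$.
\end{itemize}
There is $C$, bounded by a fixed power of $B$, with the following property. If $\Lambda\ge C$, $\tau\le T$ and $\xi([0,\tau])\subset\mathcal K$, then
\[
\|\theta(\tau)-\Gamma(\xi(\tau))\|\le\frac C\Lambda,\qquad
\int_0^\tau\|\dot\xi+\nabla\ell(\xi)\|^2\le\frac C{\Lambda^2}.
\]
\end{lemma}

\begin{proof}
Each constant $C$ below is bounded by a fixed power of $B$. By \eqref{eq:rates},
\begin{equation}\label{eq:energy}
-\dot L\ \ge\ \|\dot\xi\|^2+\Lambda^2\|\nabla_qL\|^2+\Lambda^2\|\dot z\|^2 .
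\end{equation}
Hence $L\le B$, and \eqref{eq:split} gives $\|g^1(\theta)\|\le C/\Lambda$. Moreover $\int\|\nabla_qL\|^2\le B/\Lambda^2$, and $\|z-z_0\|\le C/\Lambda$ by the Cauchy--Schwarz inequality.

Let $\rho=\|\theta-\Gamma(\xi)\|$. While $\rho\le1$, Taylor's formula for $g^1$ at $\Gamma(\xi)$ and \eqref{eq:graph} give
\begin{equation}\label{eq:rho}
\rho\le C\big(\|g^1(\theta)\|+\|z-z_0\|+\rho^2\big).
\end{equation}
Thus $\rho\le C/\Lambda+C\rho^2$, where we may assume $C\ge B$. If $\Lambda>4C^2$, this excludes the value $\rho=2C/\Lambda$. Since $\rho(0)\le B/\Lambda$, the first estimate follows by continuity.

For $\Lambda\ge C$ we can now define $Q(\theta)=-(\partial_qg^1)^{-1}\partial_\xi g^1$ on the segment from $\Gamma(\xi)$ to $\theta$. The differential of $g^1$ at $\theta$ vanishes on all vectors $(\zeta,Q\zeta,0)$. So does the differential of the second term of \eqref{eq:split}, however large the $\kappa_{ij}$ are. Therefore
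\[
\nabla_\xi L+Q^\T\nabla_qL=\nabla_\xi\Phi+Q^\T\nabla_q\Phi .
\]
The right-hand side is $C$-Lipschitz on that segment. At $\Gamma(\xi)$ we have $Q=Dq_*$, so it equals $\nabla\ell(\xi)$ there. As $\dot\xi=-\nabla_\xi L$, we obtain $\|\dot\xi+\nabla\ell(\xi)\|\le C\rho+C\|\nabla_qL\|$, which gives the second estimate.
\end{proof}

\subsection{From Circuits to Gates}

Fix a model $F$ of size $N$. We rewrite \eqref{eq:circuit} as equations each of which fits in one column of a matrix product. Let
\[
X=\begin{bmatrix}\Xi&X^1&\cdots&X^N\end{bmatrix},\qquad \Xi\in\R^{p\times n},\quad X^l\in\R^{p\times p}.
\]
A \emph{gate} is an $\R^p$-valued map
\begin{equation}\label{eq:gate}
G_s(X,\omega_s)=X(A^0_s+A^1_s\omega_s)+Z^0_s+E_s\omega_s,
\end{equation}
with constant coefficients $A^0_s,A^1_s,Z^0_s,E_s$. The vector $\omega_s$ consists of \emph{private variables}, which occur in no other gate.

\begin{lemma}[Gates]\label{lem:gates}
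There are $J=(p+2)N$ gates, with $2pN$ private variables in total, such that $G_1=\dots=G_J=0$ is a square system in the unknowns $X^1,\dots,X^N,\omega_1,\dots,\omega_J$. For every $\Xi$ whose first row is a point $x\in\Omega$, it has a solution with $X^l=v_l(x)I_p$. This solution is smooth in $\Xi$, and the Jacobian of the system is invertible there.
\end{lemma}

\begin{proof}
For $l\le N$ and $y\in\{e_1,\dots,e_p,e_1+\dots+e_p\}$, take the gate
\begin{equation}\label{G1}
X^ly-\omega y,
\end{equation}
with one private variable $\omega$. These $(p+1)N$ gates are linear. They vanish exactly when each $X^l$ is a scalar matrix $v_lI_p$ and the corresponding private variables equal $v_l$.

For an affine function $c(v)=c^0+\sum_lc^lv_l$, write $c(X)=c^0I_p+\sum_lc^lX^l$. Each of the remaining $N$ gates has $p-1$ private variables $\omega^{(2)},\dots,\omega^{(p)}$:
\begin{align}
&\Xi e_l-X^le_1-\sum_{i=2}^p\omega^{(i)}e_i, && 1\le l\le n,\label{G2}\\
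&\big(\omega^{(2)}b_k(X)-c_k(X)\big)e_1-a_k(X)e_2+\sum_{i=2}^p\omega^{(i)}e_i, && 1\le k\le N-n.\label{G3}
\end{align}
All these maps have the form \eqref{eq:gate}. There are $(p+1)N+(p-1)N=2pN$ private variables, so the number of unknowns is $p^2N+2pN=pJ$.

Restrict to the linear subspace on which \eqref{G1} vanishes. The last $p-1$ components of \eqref{G2} and \eqref{G3} give their private variables explicitly. The first components then read $v_l=x_l$ for $l\le n$, and $a_k(v)b_k(v)=c_k(v)$. This gives the solution. The same elimination in the linearized system leaves $\mathcal J(x)\,\delta w=0$, so the Jacobian has trivial kernel.
\end{proof}

\subsection{Construction of the Network}

Let $H=2$ and $\Theta=2J+3$. The network has the following units.
\begin{itemize}
\item Each input $j$ has an \emph{order} $o(j)$. The first $m$ inputs have order $0$, the next $J$ have orders $1,\dots,J$, and any others have order $J+1$.
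\item The first hidden layer has a \emph{relay} $\hat\jmath$ for each input $j$, and a \emph{private unit} $\pi$ for each private variable. We write $s(\pi)$ for the index of its gate.
\item Each output $i$ has a \emph{threshold} $\nu(i)$. The first $p$ outputs are the \emph{main} outputs, with $\nu=J+1$. Next, each private unit $\pi$ has one output, its \emph{pin}, with $\nu=s(\pi)$. Any other output has $\nu=0$.
\item The second hidden layer has a relay $\check\imath$ for each output $i$, and a \emph{register} for each column of $X$.
\end{itemize}
Since $J\le2pN$ and $n+pN\le2pN$, these units fit in the dimensions \eqref{eq:dims}. Surplus hidden units get zero incoming and outgoing weights. These weights remain zero, and we ignore them. The levels are as follows.
\[
\begin{array}{l|c@{\qquad}l|c}
\text{unit}&h&\text{unit}&h\\\hline
\text{input }j&-2o(j)&\text{register of }\Xi&\Theta\\
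\text{relay }\hat\jmath&2o(j)&\text{other register}&\Theta+1\\
\text{private unit }\pi&-\Theta-2s(\pi)-1&\text{main output}&0\\
\text{relay }\check\imath&-\Theta+2\nu(i)-1&\text{other output}&2
\end{array}
\]
By \eqref{eq:kappa}, $\kappa_{ij}=1$ on the upper left $p\times m$ block and $\kappa_{ij}\ge\Lambda^2$ elsewhere. There are eight kinds of edges, of which three can have a positive drop.
\begin{itemize}
\item The edge $j\to\pi$, with normalized weight $V_{\pi j}$, has drop $\Theta+2(s(\pi)-o(j))+1$. It is fast if $o(j)\le s(\pi)$ and slow otherwise.
\item The edge $\hat\jmath\to\check\imath$, with normalized weight $Z_{ij}$, has drop $\Theta+2(o(j)-\nu(i))+1$. It is fast if $o(j)\ge\nu(i)$ and slow otherwise.
\item The edges from the registers to the main outputs carry $X$. The block $\Xi$ is free and the blocks $X^l$ are fast. The edges from the registers to the other outputs have drop at most $\Theta-1$ and are slow.
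\end{itemize}
The other five kinds are: input to relay, private unit to relay, private unit to register, relay to register, and relay to output. Their drops are at most $0$, so they are slow. In particular $\xi=\Xi$.

We choose the value $z_0$ of the slow weights so that the three normalized matrices and their product are
\begin{equation}\label{eq:product}
g=\begin{bmatrix}I&\bar X\end{bmatrix}
\begin{bmatrix}Z&E\\A^0&A^1\end{bmatrix}
\begin{bmatrix}I\\V\end{bmatrix}
=Z+EV+\bar X(A^0+A^1V),\qquad \bar X=\begin{bmatrix}X\\0\end{bmatrix},
\end{equation}
where relays are listed first. The slow entries of $Z,E,A^0,A^1,V$ are zero, with the following exceptions.
\begin{itemize}
\item If $o(j)=s\in\{1,\dots,J\}$, column $j$ of $A^0$ is $A^0_s$, and the main rows of column $j$ of $Z$ form $Z^0_s$.
\item In the columns indexed by the private units of gate $s$, the matrix $A^1$ equals $A^1_s$, and the main rows of $E$ form $E_s$.
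\item If $i$ is the pin of $\pi$, then $E_{i\pi}=1$.
\item For $j\le m$, we choose column $j$ of $A^0$ and the main rows of column $j$ of $Z$ so that $XA^0e_j+(Z_{ij})_{i\le p}$ is column $j$ of $F$ whenever $X^l=v_lI_p$ for all $l$. This is possible because $F$ is affine in $v$.
\end{itemize}

A private unit should be available to one input only. The levels make its edges from later inputs slow, and its pin forces its edges from earlier inputs to vanish. The next lemma makes this precise.

\begin{lemma}[Constraint manifold]\label{lem:net}
There is a map $\Gamma$ satisfying \eqref{eq:graph}, defined for all $\Xi$ with first row $x\in\Omega$, such that $g^0(\Gamma(\Xi))=F(x)$. The norms of $\Gamma(\Xi)$ and $(\partial_qg^1)^{-1}(\Gamma(\Xi))$ are bounded by a fixed polynomial in the dimensions, the absolute values of the coefficients of the model, $\|\Xi\|$, $\|v(x)\|$ and $\|\mathcal J(x)^{-1}\|$.
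\end{lemma}

\begin{proof}
At $z=z_0$, formula \eqref{eq:product} divides the entries of $g^1$ into three groups.
\begin{enumerate}
\item[(a)] The output $i$ is the pin of $\pi$, and $o(j)<s(\pi)$. Then $g_{ij}=V_{\pi j}$, which is a fast weight. When these entries vanish, $V_{\pi j}$ can be nonzero only if $o(j)=s(\pi)$. We identify these remaining fast entries of $V$ with the private variables.
\item[(b)] The output $i$ is main, and $o(j)=s\in\{1,\dots,J\}$. When group (a) vanishes, these entries are the components of $G_s(X,\omega_s)$.
\item[(c)] We have $o(j)\ge\nu(i)$. Then $g_{ij}$ contains the fast weight $Z_{ij}$ with coefficient one, and $Z_{ij}$ occurs in no other entry.
\end{enumerate}
This accounts for all entries of $g^1$ and all fast weights. The system $g^1=0$ is thus block triangular. Its diagonal blocks are an identity, the system of Lemma~\ref{lem:gates}, and another identity. This gives $\Gamma$ and \eqref{eq:graph}. The first $m$ columns of $V$ vanish at $\Gamma(\Xi)$, so $g^0=F(x)$ there.

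For the bounds, solve the linearized system with an arbitrary right-hand side in the same order, using the elimination of Lemma~\ref{lem:gates} for group (b). This takes a fixed number of rounds of explicit substitutions and one inversion of $\mathcal J(x)$. The coordinates of $\Gamma$ are themselves polynomials of bounded degree in $\Xi$, $v(x)$ and the coefficients.
\end{proof}

For $H>2$, insert $H-2$ copies of the input layer just after it, with the same levels and with identity matrices as weights. The new edges have drop at most $2J+2<\Theta$. They are slow, and \eqref{eq:product} is unchanged.

\subsection{Proof of Theorem~\ref{thm:univ}}

Let $\bar\xi(\tau)$ be the matrix with first row $x(\tau)$ and other rows zero. By Lemma~\ref{lem:net}, $\Phi\circ\Gamma$ is the loss $\ell$ of the model, evaluated at the first row of $\Xi$. So $\bar\xi$ is a trajectory of its gradient flow.

To define $\theta(0)$, start from $\Gamma(\bar\xi(0))$ and add $Y_{ij}/\kappa_{ij}$ to $Z_{ij}$ for each entry $(i,j)$ of $g^1$. This changes $\theta$ by $O(1/\Lambda)$ and cancels the second term of \eqref{eq:split}. Hence $L(\theta(0))=\ell(x(0))$. The block $Y^0$ has not been used.

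\medskip

\emph{Item i).} Apply Lemma~\ref{lem:red} with a compact neighborhood $\mathcal K$ of $\bar\xi([0,T])$. The bound $B$ can be taken independent of $\Lambda$. Gronwall's lemma gives $\|\xi-\bar\xi\|=O(1/\Lambda)$ as long as $\xi$ stays in $\mathcal K$, hence on all of $[0,T]$ for large $\Lambda$. The actual weights corresponding to $\Xi$ are $\Lambda^{-\Theta}\Xi$, which proves the statement on $W_{H+1}$. We also obtain
\[
g^0(\theta(\tau))=F(x(\tau))+O(1/\Lambda),\qquad \Phi(\theta(\tau))=\ell(x(\tau))+O(1/\Lambda).
\]
Next, $\dot\xi+\nabla\ell(\bar\xi)=O(1/\Lambda)$ in $L^2(0,T)$, so \eqref{eq:energy} yields
\[
L(\theta(\tau))\le\ell(x(0))-\int_0^\tau\|\nabla\ell(x)\|^2+O(1/\Lambda)=\ell(x(\tau))+O(1/\Lambda).
\]
Thus $L-\Phi=O(1/\Lambda)$. This says that the entries of $M$ outside the upper left block are $O(\Lambda^{-1/2})$.

\medskip

\emph{Item ii).} Let $\xi_*=\lim\bar\xi$. By \eqref{eq:graph} and the surjectivity of $DF(x_*)$, the differential of $g$ with respect to $(\xi,q)$ is onto at $\Gamma(\xi_*)$. Since all $\kappa_{ij}\ge1$, there are a neighborhood $\mathcal U$ of this point and $c>0$, both independent of $\Lambda$, such that $\|\nabla_{(\xi,q)}L\|^2\ge c^2L$ on $\mathcal U$. While $\theta\in\mathcal U$, \eqref{eq:energy} gives $-\dot L\ge c^2L$, and hence
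\[
\max\big(\|\dot\xi\|,\Lambda\|\dot z\|\big)\le\sqrt{-\dot L}\le-\frac2c\,\frac{d}{d\tau}\sqrt L .
\]
(If $L=0$, the trajectory is constant.) Given a small $\varepsilon>0$, choose $T$ such that $\|\bar\xi-\xi_*\|$ and $\sqrt{\ell(x)}$ are less than $\varepsilon$ on $[T,\infty)$. For large $\Lambda$, Item i) gives $\theta(T)\in\mathcal U$ and $\sqrt{L(\theta(T))}<\varepsilon$. From then on, while $\theta\in\mathcal U$, the variable $\xi$ moves by at most $2\varepsilon/c$ and $z$ by at most $2\varepsilon/(c\Lambda)$. The continuity argument based on \eqref{eq:rho} keeps $\rho=O(1/\Lambda)$. So $\theta$ never leaves $\mathcal U$, and both errors are $O(\varepsilon)$ on $[T,\infty)$. Finally, $L$ decays exponentially. For fixed $\Lambda$ the same is then true of $\dot\theta$, and the weights converge to a zero of $L$.\qed

\section{On the Complexity of Trajectories in the Case $H\ge2$}\label{sec:cons}

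It remains to design suitable models.

\subsection{Proof of Corollary~\ref{cor:curves}}

We first approximate $R$ uniformly by a smooth curve with $\frac d{d\tau}\|R\|^2<0$. Fix a small $\delta>0$. Stop the curve if its norm reaches $\delta$; if $\|R(0)\|\le\delta$, replace it by a constant of norm $\delta$. Extend it by constants outside $[0,1]$. Mollify its norm and its direction separately, renormalize the direction, and add $\delta(2-\tau)$ to the norm.

For the resulting curve, define a new parameter and a map by
\[
x(\tau)=\int_0^\tau\Big(-\frac12\frac d{d\tau}\|R\|^2\Big)^{1/2},\qquad F(x(\tau))=Y^0-R(\tau).
\]
Then $\ell'(x)\dot x=-\dot x^2$ and $\dot x>0$, so $\dot x=-\ell'(x)$. Replace $Y^0-F$ by a polynomial that is $C^2$-close to it near $[0,x(1)]$. This changes the residual along the flow arbitrarily little, and gives a model whose size does not depend on $Y$. Theorem~\ref{thm:univ} applies.\qed

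\subsection{Proof of Corollary~\ref{cor:count}}

Set
\[
|y|_\delta=\sqrt{y^2+\delta^2},\qquad \chi_\delta(y)=\frac12\Big(1+\frac y{|y|_\delta}\Big)\in(0,1).
\]
We use the familiar fact that $n$ folds produce about $2^n$ oscillations (see, e.g., \cite{Tel}). Let
\[
\Delta_{n,\delta}=f_0\circ f_1\circ\dots\circ f_n,\qquad f_i(y)=2^{i-1}-|y-2^{i-1}|_\delta .
\]
For $\delta=0$, the map $f_i$ folds $[0,2^i]$ onto $[0,2^{i-1}]$ and preserves the distance to $\mathbb Z$. So $\Delta_{n,0}(x)=\operatorname{dist}(x,\mathbb Z)$ on $[0,2^n]$. For $\delta>0$ we have
\[
\Delta_{n,\delta}(x)\le x,\qquad|\Delta_{n,\delta}'|\le1,\qquad|\Delta_{n,\delta}-\Delta_{n,0}|\le(n+1)\delta,
\]
and $\Delta'_{n,\delta}\to\Delta'_{n,0}$ outside $\frac12\mathbb Z$ as $\delta\to0$.

Define recursively
\[
\beta_j(x)=\chi_\delta\Big(x-\sum_{l<j}2^{n-l}\beta_l(x)-2^{n-j}\Big),\qquad D(x)=\diag(\sigma_1\beta_1,\dots,\sigma_n\beta_n)\ne0 .
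\]
As $\delta\to0$, the $\beta_j$ tend to the binary digits of $\lfloor x\rfloor$, locally uniformly on $(0,2^n)\setminus\mathbb Z$. Hence $\|D\|^2\to\lfloor x\rfloor$. For $\eta>0$ and $x>-1$, let
\[
\lambda(x)=x-\Delta_{n,\delta}(x)+\eta(x+1)>0,\qquad F(x)=Y^0-\sqrt{\lambda(x)}\,\frac{D(x)}{\|D(x)\|}.
\]
The program for $F$ uses $n+1$ operations for the folds, $2n$ for the digits, $n$ squares, one division, one root and $n$ products. Thus $N=5n+4$ and $p=m=n$, and \eqref{eq:dims} holds.

Here $\ell=\lambda/2$ and $\lambda'\ge\eta$. Start from $x(0)=2^n-\frac12$. The flow reaches a point $y$ at time $\int_y^{x(0)}2/\lambda'$. As $\delta\to0$, the derivative $\lambda'$ tends to $\eta$ on each interval $(i,i+\frac12)$ and to $2+\eta$ on each $(i+\frac12,i+1)$. By dominated convergence, in the limit the former intervals are crossed at constant speed in time $1/\eta$, and the latter in time less than $1/2$.

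Fix $\varepsilon$, then $\eta$ with $2^n\eta<\varepsilon^2/4$. For small $\delta$ and $\eta\tau\in[k+\varepsilon,k+1-\varepsilon]$, the point $x(\tau)$ lies in a fixed compact subset of $(i,i+\frac12)$, where $i=2^n-1-k$. There,
\[
\|Y^0-F-D\|=\big|\sqrt\lambda-\|D\|\big|\le\big|\lambda-\|D\|^2\big|^{1/2}\le\varepsilon/2+o(1).
\]
The digits of $i$ are the numbers $1-k_j$, so $D\oplus0\to Y-Y_{S_k}$. Choose $\delta$ small and then $\Lambda$ large. Theorem~\ref{thm:univ} gives the itinerary, with $u=\Lambda^{-2\Theta}/\eta$.\qed

\subsection{Proof of Corollary~\ref{cor:hard}}

Consider the following problem: given a NAND circuit $f:\{0,1\}^k\to\{0,1\}^k$ and $b\in\{0,1\}^k$, find the first bit of the iterate $f^{2K}(b)$, where $K=2^k$. It is PSPACE-hard, as one sees by taking for $f$ the transition map of a machine with bounded space. Let $s$ be the size of the instance, and call a quantity \emph{moderate} if it is at most $2^{\mathrm{poly}(s)}$. We use a gradient version of Branicky's scheme with two alternating memories \cite{Bra}.

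\medskip

\emph{The model.} For $r\in\R^k$, define $\tilde f(r)\in[0,1]^k$ by feeding the numbers $\chi_\gamma(r_i-\frac12)$ to the circuit, with each NAND replaced by $(y,y')\mapsto1-yy'$. Each gate at most doubles errors and derivatives. Hence $\|D\tilde f\|\le2^{O(s)}/\gamma$ everywhere. If $b'$ is Boolean and $\|r-b'\|_\infty\le\frac14$, then $\|\tilde f(r)-f(b')\|$ and $\|D\tilde f(r)\|$ are at most $2^{O(s)}\gamma$.

Put $\psi_\delta(x)=\Delta_{k+1,\delta}(x+\frac14)-\frac14$ and $\psi^\pm_\delta=\frac12(|\psi_\delta|_\delta\pm\psi_\delta)$. The functions $\psi^\pm_\delta$ are nonnegative, $1$-Lipschitz, and within $(k+3)\delta$ of $\psi^\pm_0$. For an integer $0\le i<K$, the function $\psi_0^-$ vanishes on $[i,i+\frac12]$, and $\psi_0^+$ has integral $1/16$ there. On $[i+\frac12,i+1]$ their roles are exchanged. Let
\[
\Psi=32\,\psi^+_\delta(x)\|r'-\tilde f(r)\|^2+32\,\psi^-_\delta(x)\|r-\tilde f(r')\|^2,\qquad \ell=K+4-x+\eta^2\Psi .
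\]
The model has parameters $(x,\eta r,\eta r')\in\R^{2k+1}$. It is $F=\big(r_1,\sqrt{2\ell-r_1^2}\big)^\T$, defined for $x<K+2$ and $|r_1|<2$. Its loss for $Y^0=0$ is $\ell$. We start at $x=0$ and $r=r'=b$, and work in the box $x\in[-\frac14,K+1]$, $r,r'\in[-\frac12,\frac32]^k$. Take $\gamma=2^{-cs}$ for a large integer constant $c$, and $\delta=\gamma^2$. Then take a dyadic $\eta$, with $1/\eta$ moderate, such that $K\eta^2|\partial_x\Psi|\le\delta/2$ in the box.

\medskip

\emph{The network.} The model has polynomial size. In the box, its coefficients, its intermediate values, and the reciprocals of its divisors and square roots are moderate. Since $\mathcal J$ is triangular, $\|\mathcal J^{-1}\|$ is moderate too. Let $\mathcal K$ be the set of $\Xi$ with first row in the box and second row of norm at most one. By Lemma~\ref{lem:net}, we can apply Lemma~\ref{lem:red} with $T=K$ and a moderate $B$.

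We take for $\Lambda$ a large but moderate power of two, and round $\theta(0)$ to rationals within $\Lambda^{-\Theta-2}$. Since $\kappa_{ij}\le\Lambda^{\Theta+1}$, the rounding keeps $B$ moderate and independent of $\Lambda$. The rounded values are computable in polynomial time by the bounds above, and all drops are $O(\Theta)$. So the weights and the time $t=K\Lambda^{-2\Theta}$ have polynomially many bits. By Lemma~\ref{lem:red}, for a suitable such $\Lambda$ and as long as the trajectory stays in the box, the second row of $\Xi$ remains small and
\[
|x(\tau)-\tau|\le\delta,\qquad (\dot r,\dot r')=-\nabla_{(r,r')}\Psi+\zeta,\qquad\int\|\zeta\|\le\delta,\qquad|\Pi(W)_{11}-r_1|\le\delta .
\]

\emph{The computation.} Distances are now taken in the sup norm. Suppose that, at an integer time $i<K$, the memory $r$ is within $\frac18$ of a Boolean vector $b'$, and $r'$ is within $\frac14$ of some Boolean vector. On $[i,i+\frac12]$, while $r$ is within $\frac14$ of $b'$ and $r'$ is in the box, we have
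\[
\dot r=\zeta_1,\qquad \dot r'=-64\,\psi_0^+(\tau)\big(r'-f(b')\big)+\zeta_2,
\]
where $\int(\|\zeta_1\|+\|\zeta_2\|)\le2^{O(s)}(\gamma+\delta/\gamma)\le\frac1{100}$ for $c$ large. These equations show that both conditions persist on the whole interval. At its end, $r$ is within $\frac14$ of $b'$, and $r'$ is within $\frac54e^{-4}+\frac1{100}<\frac18$ of $f(b')$. The same argument applies on $[i+\frac12,i+1]$ with the memories exchanged. By induction, $r(K)$ is within $\frac18$ of $f^{2K}(b)$. So $\Pi(W(t))_{11}$ is within $\frac13$ of the required bit.\qed

\section{On the Order of Plateaus in the Case $H=1$}\label{sec:one}

We now prove Theorem~\ref{thm:one}.

\subsection{Monotonicity of the Singular Values}

For $H=1$, the equation for the residual, which also appears in \cite{CLC}, is
\[
\frac{dM}{dt}=-W_2W_2^\T M-MW_1^\T W_1 .
\]
For $t\ge t_0$, it follows that $M(t)=P(t)M(t_0)Q(t)$, where
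\[
\frac{dP}{dt}=-W_2W_2^\T P,\qquad\frac{dQ}{dt}=-QW_1^\T W_1,\qquad P(t_0)=I,\quad Q(t_0)=I .
\]
Both $P$ and $Q$ have operator norm at most one. Multiplication by such matrices cannot increase any singular value, which proves Item i).

Exactly $j-|S\cap\{1,\dots,j\}|$ singular values of $Y-Y_S$ are at least $\sigma_j$. Letting $\varepsilon\to0$ in the definition of an itinerary, we deduce from Item i) that $S_k\preceq S_{k+1}$.

Consider a chain of distinct sets that agree outside $\{1,\dots,n\}$. Along it, the integer $\sum_{j\le n}|S\cap\{1,\dots,j\}|$ increases strictly and lies between $0$ and $n(n+1)/2$. This integer increases by exactly one when $n$ is added, or when some $j+1\le n$ is exchanged for $j$. Such moves lead from $\emptyset$ to $\{1,\dots,n\}$, so the longest chains have $n(n+1)/2+1$ terms.

\subsection{Realization of Every Chain}

The set $\{W_2=W_1^\T\}$ is invariant. On it, $\Pi$ obeys the Riccati equation $d\Pi/dt=Y\Pi+\Pi Y-2\Pi^2$, whose solutions and phase portrait are classical \cite{Fuk,Shay}. For every positive semidefinite $G_0$, a solution is
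\[
\Pi(t)=Y^{1/2}\big(I-(I+G(t))^{-1}\big)Y^{1/2},\qquad G(t)=e^{tY}G_0e^{tY}.
\]
For invertible $G_0$, this is checked by differentiating $\Pi^{-1}=Y^{-1}+Y^{-1/2}G^{-1}Y^{-1/2}$. The general case follows by continuity. Since $\Pi(0)$ is positive semidefinite and $d_1\ge d$, this solution comes from a trajectory of \eqref{GDD}.

Let $S_0\preceq\dots\preceq S_K$. For $r\le|S_k|$, let $j(r,k)$ be the $r$-th smallest element of $S_k$. By the definition of the order, $|S_k|$ is non-decreasing and $j(r,k)$ is non-increasing in $k$. Let $\phi_r$ be the continuous function with $\phi_r(0)=0$ whose slope on $(k,k+1)$ is $\sigma_{j(r,k)}$ if $r\le|S_k|$, and $0$ otherwise. It is convex. Write its affine pieces of positive slope as $\sigma_j\tau+c_{rj}$. For $u>0$, set
\[
g_r=\sum_je^{uc_{rj}}e_j,\qquad G_0=\sum_{r=1}^dg_rg_r^\T,
\]
where the first sum runs over these pieces.

Let $u\to\infty$, with $\tau\in[k+\varepsilon,k+1-\varepsilon]$. The nonzero coordinates of $e^{u\tau Y}g_r$ are $e^{u(\sigma_j\tau+c_{rj})}$. If $r>|S_k|$, all these exponents are negative by convexity, and the vector tends to zero. If $r\le|S_k|$, the exponent with $j=j(r,k)$ is positive and strictly the largest. The norm of the vector then tends to infinity, and its direction tends to $e_{j(r,k)}$. These limiting directions are distinct and span the coordinate subspace indexed by $S_k$.

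Thus, up to an error tending to zero, $G(u\tau)$ is a matrix whose range tends to that subspace and whose nonzero eigenvalues tend to infinity. Hence $I-(I+G(u\tau))^{-1}$ tends to the orthogonal projection onto the subspace. So $\Pi(u\tau)\to Y_{S_k}$, uniformly on the interval, which completes the proof.\qed

\section{Conclusion}

The loss of a linear network has no spurious local minimum, and all its gradient trajectories converge. With one hidden layer, the trajectories are also orderly: the possible sequences of learned modes are exactly the Bruhat chains. With two hidden layers, the same benign landscape carries the training dynamics of every circuit model, at a polynomial cost in width. Any property of learning curves that is stable under uniform limits, changes of the time unit and zero padding, and that holds for all trajectories of such networks, must therefore hold for nonlinear networks too. The simplicity usually observed in deep linear networks depends on how they are initialized.

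Three questions remain open. Our counter has $2^{c\sqrt d}$ plateaus in dimension $d$, and we do not know whether all $2^d$ critical levels can lie on one itinerary. Our weights become unbounded as the accuracy improves, and we do not know how long a chain of saddles can be approached with bounded weights when $H\ge2$. Finally, it would be useful to know how much imbalance a deep network can tolerate before the order found for $H=1$ is lost.

\end{document}
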